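# The Exact Price of Selfish Arms in Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Arms that inflate their own feedback in order to be selected are usually analysed as if they were a single adversary. We determine what they cost when they are merely selfish. We work in the combinatorial model of Dong, Li, Li and Wang, in which arm $i$ has a manipulation budget $B_i\le B_{max}$ and maximizes its number of pulls. Let $\delta_i$ be the least increase in the mean of arm $i$ alone that puts it in an optimal set. For $\log T\ll B_{max}\ll T$, the optimal equilibrium regret equals, up to $o(B_{max})$, the cost of the cheapest fractional collection of feasible sets that pulls every suboptimal arm $B_i/\delta_i$ times. This holds for general action families and monotone smooth rewards, at all non-degenerate means. Our algorithm uses no money. Its equilibrium is in strictly dominant strategies whenever each arm can be played without any given other arm. Regret sublinear in the budgets is therefore possible exactly when no arm can become optimal alone. For linear rewards, selfish arms can be cheaper than colluding arms exactly when the maximal feasible sets are not the bases of a matroid.

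## 1 Introduction

Recommendation, crowdsourcing and advertising platforms learn which providers to use from feedback that the providers can influence. The standard model of such learning is the multi-armed bandit. When several providers are selected together, it becomes the combinatorial multi-armed bandit (CMAB) [6].

Feng, Parkes and Xu [11] let each arm inflate its reward signals, within a budget, in order to be pulled more often. Dong, Li, Li and Wang [9] carried this model over to CMAB and posed it as a Stackelberg game: the learner commits to an algorithm, and the arms respond with a dominant-strategy equilibrium. They proved a regret bound of $O(m\log T+mB_{max})$ for $m$ arms and conjectured that the dependence on $B_{max}$ cannot be sublinear. Their bound holds for every manipulation, so it makes no use of the arms' incentives and leaves the value of the game undetermined.

In this paper we compute that value to first order. Let $S^*$ be the optimal set and $\Delta_S$ the gap of a feasible set $S$. Call an arm $i\notin S^*$ *pivotal* if raising its mean alone can put it in an optimal set. Let $\delta_i$ be the increase needed, with $\delta_i=\infty$ for a non-pivotal arm. The optimal equilibrium regret is $V(\mu,B)\pm o(B_{max})$, where

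$$
V(\mu,B)=\min\Big\{\sum_S\lambda_S\Delta_S:\ \lambda\ge0,\ \ \sum_{S\ni i}\lambda_S\ge \frac{B_i}{\delta_i}\ \text{ for all } i\notin S^*\Big\}. \tag{1}
$$

In words, each arm must be given the pulls that it could take by itself, and nothing is owed for what the arms could take together. The upper bound is Corollary 5 and the lower bound is Theorem 7. They have three consequences.

- **The conjecture of [9] is decided instance by instance.** Linear dependence on the budgets is necessary in equilibrium if some arm is pivotal. Otherwise the regret is $o(B_{max})$.
- **Incentives can beat every adversarial guarantee.** For linear rewards this happens exactly outside matroids, and the saving can be an unbounded factor (Theorem 9 and Section 6).
- **The price can be confined to a rare event.** With a fixed accuracy parameter, our algorithm has equilibrium regret $O(\log T)$ with probability $1-O(B_{max}/T)$. Against arbitrary manipulation this is impossible even for ordinary bandits (Proposition 8).

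### 1.1 Motivating Examples

A crowdsourcing platform works with two teams of ten workers. Each job goes to a subset of one team, and the reward is the number of correct labels. Every worker can inflate her quality scores by a total of $B$.

Suppose the accuracies are $0.62$ in the first team and $0.60$ in the second. If the second team colludes, each member inflates by a little over $0.02$ per job, and any no-regret algorithm loses about $10B$. A worker acting alone must inflate by $0.2$, which she can sustain for $5B$ jobs. Giving her team $5B$ jobs compensates all ten workers at once, and costs only $B$.

If the accuracies are $0.8$ and $0.6$, collusion still costs about $10B$. Now no worker can close the gap alone, so (1) is zero.

In both cases the whole second team would like to collude. The algorithm has to make refusal the best choice for each member, whatever her teammates do.

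## 2 Related Work

Chen, Wang and Yuan [6] introduced CMAB with monotone smooth rewards. Without manipulation, instance-dependent regret is described by optimization problems in the style of Graves and Lai [13, 7]. Their constraints express a need for information, whereas those of (1) express incentives.

**Adversarial corruptions and attacks.** Small attacks can defeat standard bandit algorithms [16]. Robust algorithms have regret that grows linearly with the total corruption [19, 14], also for semi-bandits [27]. Every guarantee that holds for all manipulations in our model is subject to Proposition 8. We go below that bound by using incentives.

**Strategic manipulations.** The closest works are [11] and [9]. Feng et al. prove regret $O(\sum_iB_i+m\log T)$ for three classical algorithms. They introduce *lump sum investing* (LSI), in which an arm spends its whole budget at its first pull, and show that it is dominant under UCB. Their equilibrium lower bound concerns UCB only. Other models have arms that withhold rewards [4, 3], exert costly effort [10], or choose click rates [18]. Paying arms with extra pulls appears in [4, 10].

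**Audits and implementation.** Our algorithm borrows several ideas.

- Rare inspections with large stakes go back to Becker [1]. Allocation with verification and without money is studied in [2, 22, 8, 21]. Those models supply a verification technology, whereas our learner sees only manipulable signals.
- Off-equilibrium rewards that remove bad equilibria appear in Ma [20] and in leniency programs [24].
- Nissim, Smorodinsky and Tennenholtz [23] obtain exact truthfulness by mixing an insensitive mechanism with a strictly truthful one.
- Rounding to a randomly shifted grid is used in reproducible learning [15].

Our matroid dichotomy is reminiscent of results on the frugality of procurement auctions [25, 17, 26].

## 3 Problem Formulation

There are $m$ arms and a family $\mathcal S\subseteq2^{[m]}$ of feasible sets. We assume that each arm $i$ belongs to some feasible set $A_i^+$ and is missing from some feasible set $A_i^-$. The family is *separating* if for all $i\ne j$ some feasible set $A_{ij}$ contains $i$ but not $j$. Downward-closed families are separating, and so is the family of all $k$-subsets.

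In round $t\le T$ the learner plays $S_t\in\mathcal S$. Each $i\in S_t$ draws an independent reward $x_{i,t}$ from a $1$-sub-Gaussian law $P_i$ with mean $\mu_i\in[0,1]$. The learner sees only the *signal* $x_{i,t}+z_{i,t}$. As in [9], arm $i$ chooses $z_{i,t}\ge0$, possibly at random, from its own history before round $t$, subject to $\sum_tz_{i,t}\le B_i$. Our results are unchanged if arms also see the sets played so far.

Each arm maximizes its expected number of pulls. The learner knows a bound $B_{max}$ on the budgets, but not the budgets themselves. Unlike [9], we let optimal arms have budgets too.

The expected reward $r_\mu(S)$ is a known function with three properties.

- **Locality.** It depends only on $(\mu_i)_{i\in S}$.
- **Monotonicity.** It is non-decreasing in each mean.
- **Bounded smoothness.** $|r_u(S)-r_v(S)|\le f(\|u-v\|_\infty)$ for an increasing $f$ with $f(0+)=0$.

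We extend $r$ to $\mathbb R^m$ by clipping each coordinate to $[0,1]$. Rewards are *linear* if $r_\mu(S)=\sum_{i\in S}\mu_i$. The learner optimizes exactly, which is the case $\alpha=\beta=1$ of [9]. We do not address running time.

**Definition 1 (Regret).** A mean vector $\mu$ is *tie-free* if it has a unique optimal set $S^*$. Put $\Delta_S=r_\mu(S^*)-r_\mu(S)$, and let $\Delta_{min}$ and $\Delta_{max}$ be the least and greatest gaps of the sets $S\neq S^*$. The regret is $\mathrm{Reg}=\mathbb E\sum_t\Delta_{S_t}$.

**Definition 2 (Pivotal arms).** For $i\notin S^*$ let

$$\delta_i=\inf\{d\ge0:\ \max_{S\ni i}r_{\mu+de_i}(S)\ge r_\mu(S^*)\}\in(0,\infty].$$

Arm $i$ is *pivotal* if $\delta_i<\infty$. A tie-free $\mu$ is *regular* if, for every pivotal $i$, there are $d\in[\delta_i,1-\mu_i]$ arbitrarily close to $\delta_i$ for which $\mu+de_i$ is tie-free.

Regularity is needed only for the lower bound. For linear rewards, $\delta_i=\min_{S\ni i}\Delta_S$ if this is at most $1-\mu_i$, and $\delta_i=\infty$ otherwise. Almost every $\mu$ is then regular.

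In asymptotic statements, $\mathcal S$, $r$ and $P$ are fixed and $T\to\infty$. The budgets may vary with $T$, subject to

$$\log T=o(B_{max}),\qquad B_{max}=o(T). \tag{2}$$

## 4 Audited Combinatorial Bandits

We now describe the algorithm, ACB. It aims to give each arm $B_i/\delta_i$ pulls in exchange for spending its budget harmlessly at the start. There are two obstacles.

First, $\delta_i$ must be estimated from manipulable signals. A test too long for any budget to distort costs more than $V$. We therefore run the test with a small probability and scale up the payments when we do.

Second, a coalition can take far more than its members are paid. We therefore promise a large reward to each honest arm whenever another arm is caught. In equilibrium this promise costs almost nothing.

Given an accuracy $\eta\in(0,1/2]$, set

$$\sigma=\frac{\eta^3}{24m^3},\qquad n=\Big\lceil\frac{12\log T}{\sigma^2}\Big\rceil,\qquad H=B_{max}+2n,\qquad \gamma=\frac\eta m,$$

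$$G=\frac{mH}\eta,\qquad W=5m^2G,\qquad L=\Big\lceil\frac{8W}{\gamma\sigma}\Big\rceil,\qquad q=\frac{2W}T.$$

The learner privately draws independent uniform offsets $U_i\in[0,\eta)$ and $\tilde U_i\in[0,\sigma)$. Write $[y]_i$ for $y$ rounded down to the *coarse grid* $U_i+\eta\mathbb Z$. Write $\langle y\rangle_i$ for $y$ rounded down to the *fine grid* $\tilde U_i+\sigma\mathbb Z$. Ties between sets are broken in a fixed order.

> **Algorithm 1: ACB**
>
> **Input:** $T$, $B_{max}$, $\eta$.
>
> **Opening.** Play the cycle $A_1^+,\dots,A_m^+$ a total of $n+1$ times. The *deposit* $b_i$ of arm $i$ is its first signal plus $n$, clipped to $[0,H]$. Its next $n$ signals form its block $0$, and its *bid* is $\nu_i=[\text{mean of block }0]_i$. Discard all other signals. Enter the audit branch with probability $q$, and the main branch otherwise.
>
> **Main branch.** Cut each arm's further signals into consecutive blocks of $n$. In round $t$, play a maximizer of $r_{u_t}$, where
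> $$u_{i,t}=\min\{\nu_i,\ [\text{mean of the latest completed block of }i]_i+2\eta\}.$$
>
> **Audit branch.**
> 1. Play the cycle $L$ more times. Set $\hat\mu_i=\langle\text{mean of the first }L\text{ audit signals of }i\rangle_i$.
> 2. Let $\hat S$ maximize $r_{\hat\mu}$, and *flag* each arm with $\nu_i>\hat\mu_i-3\sigma$.
> 3. Compute the weights $w_S$ below. In each of the $T'$ remaining rounds, play $S$ with probability $w_S/(qT')$, and play $\hat S$ with the probability left over.

The weights are the sum of four parts.

1. **Bonus.** For each $i$, put $\gamma b_i$ on $A_i^+$ and $\gamma(H-b_i)$ on $A_i^-$.
2. **Fine.** For each flagged $j$, put $4G$ on $A_j^-$.
3. **Leniency.** For each flagged $j$ and unflagged $i$, put $4G$ on $A_{ij}$, if such a set exists.
4. **Rent.** If no arm is flagged, add the optimal solution $\hat\lambda$ of least Euclidean norm to
$$\min_{\lambda\ge0}\sum_S\lambda_S\big(r_{\hat\mu}(\hat S)-r_{\hat\mu}(S)\big)\quad\text{subject to}\quad\sum_{S\ni i}\lambda_S\ge\frac{(1+\eta)b_i}{\hat\delta_i}\quad(i\notin\hat S),$$
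where $\hat\delta_i=\inf\{d\ge\eta:\max_{S\ni i}r_{\hat\mu+3\eta\mathbf 1+de_i}(S)\ge r_{\hat\mu-3\eta\mathbf 1}(\hat S)\}$.

We analyse ACB under the conditions

$$\Delta_{min}>2f(4\eta),\qquad T\ge10m^4L/\eta^2. \tag{3}$$

They give $q\le1$ and $T'\ge T/2$. Lemma 10 shows that the weights total at most $W\le qT'$, so the algorithm is well defined.

For the analysis, run both branches from the same opening. Draw all true rewards in advance, indexed by round in the opening and the audit, and by pull number in the main branch. Let $E$ be the event that, for every arm $i$:

- its first true reward lies in $[-n,n]$; and
- the true rewards of each of its blocks, and those of its $L$ audit samples, average to within $\sigma$ of $\mu_i$.

The event $E$ depends neither on the strategies nor on the offsets. Let $a_{i,t}$ be the average manipulation in the latest block that arm $i$ completed before round $t$.

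**Lemma 3.** *Under (3), $\mathbb P(\neg E)\le T^{-4}$. On $E$ the following hold for all strategies.*

*(a) $\|\hat\mu-\mu\|_\infty\le2\sigma$ and $\hat S=S^*$.*

*(b) $\mu_i-\sigma-\eta\le u_{i,t}\le\mu_i+\sigma+2\eta+a_{i,t}$. If $\nu_i\le\mu_i+\sigma$, then $u_{i,t}=\nu_i$ for all $t$.*

*(c) The main branch plays a set other than $S^*$ at most $G$ times, and never if all arms play LSI.*

*(d) Suppose $i\notin S^*$ spends at most $h$ after its first pull, and $\nu_j\le\mu_j+\sigma$ for all $j\ne i$. Then the main branch pulls $i$ at most $h/\hat\delta_i$ times.*

With this lemma we obtain the main theorem.

**Theorem 4.** *Under (3), ACB has the following properties.*

*(i) If $\mathcal S$ is separating, LSI is strictly dominant. Whatever the other arms do, an arm that holds back an expected amount $h$ at its first pull gets at least $\gamma h/4$ fewer expected pulls than under LSI. For general $\mathcal S$, the same holds when the other arms play LSI.*

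*(ii) If all arms play LSI, then*
$$\mathrm{Reg}\le V(\mu,B)+\varepsilon(\eta)H+Cn.$$
*The constant $C$ and the function $\varepsilon$ depend only on $(\mathcal S,r,\mu)$, and $\varepsilon(\eta)\to0$ as $\eta\to0$. With probability at least $1-q-T^{-4}$, the set $S^*$ is played in every round after the opening.*

*(iii) For arbitrary strategies, $\mathrm{Reg}\le\Delta_{max}\big(m(n+1)+G+2W+1\big)$.*

*Proof sketch.* An arm that holds back $h$ loses $\gamma h$ of its bonus. Spending $h$ in the audit recovers at most a quarter of this, because the audit is long.

In the main branch the index is capped by the bid, so manipulation helps only if it moves the bid past a coarse grid point. The arm is then flagged in the audit branch. An optimal arm pays the fine. A suboptimal arm loses its leniency reward if another arm is flagged, and loses its rent otherwise. In each case the loss exceeds the gain allowed by Lemma 3.

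Under LSI, flags are rare and the rent is the only first-order cost. Appendix A gives the full proof. ∎

**Corollary 5.** *Assume (2) and take $\eta=(\log T/B_{max}+B_{max}/T)^{1/8}$. For every tie-free $\mu$ and all large $T$, LSI is an exact Nash equilibrium of ACB, and*
$$\mathrm{Reg}\le V(\mu,B)+o(B_{max}).$$
*If $\mathcal S$ is separating, LSI is strictly dominant and hence is the only equilibrium.*

*Proof.* We have $\eta\to0$ and $n=O(\eta^{-6}\log T)=O(\eta^2B_{max})$. Also $L/\eta^2=O(\eta^{-7}B_{max})=O(\eta T)$. So (3) holds for large $T$, and Theorem 4 applies. ∎

If instead $\eta$ is a small constant, the opening lasts $O(\log T)$ rounds and $q=O(B_{max}/T)$. This gives the high-probability bound in the introduction. Part (iii) then keeps the regret at $O(\log T+B_{max})$ even when the arms are irrational.

## 5 Lower Bounds for Equilibrium Regret

An instance-dependent lower bound must exclude algorithms tailored to one instance. A *strategy rule* assigns each arm $j$ a strategy that may depend on $T$, on its own law $P_j$, and on the whole budget vector $B$. Thus, as in [9], arms may know each other's budgets. They do not know each other's means. The rule is *private* if arm $j$ uses no budget other than $B_j$.

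**Definition 6 (Consistency).** An algorithm together with a strategy rule is *consistent* if it satisfies (D) or (N) below. Each condition is required for all laws with tie-free means and all budget sequences bounded by $B_{max}$.

- **(D)** For large $T$ the prescribed strategies are weakly dominant. The regret is $o(T)$ at every profile of weakly dominant strategies.
- **(N)** The rule is private. The prescribed profile is a Nash equilibrium for large $T$ and has regret $o(T)$.

Condition (D) formalizes the dominant equilibrium of [9]. By Corollary 5, ACB with LSI satisfies (N) for every family, and (D) for every separating family.

**Theorem 7.** *Assume (2). For every consistent algorithm and strategy rule, and every instance with regular means,*
$$\mathrm{Reg}\ge V(\mu,B)-o(B_{max}).$$

Hence $V$ is the first-order value of the game. The failure probability of ACB is also of the right order. If $V=\Omega(B_{max})$, then $\sum_t\Delta_{S_t}$ must exceed $V/2$ with probability $\Omega(B_{max}/T)$, because it is at most $T\Delta_{max}$.

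We next compare $V$ with what a coalition can force.

**Proposition 8.** *Assume (2), linear rewards and tie-free means. Let $D$ be a nonempty set of arms outside $S^*$, each with budget $B_{max}$. Suppose that the best feasible set $S'$ meeting $D$ is unique and contains $D$, and that $\mu_i+\Delta_{S'}/|D|<1$ for all $i\in D$.*

*Take any algorithm whose regret without manipulation is $o(T)$ on all tie-free instances. For every $\epsilon>0$, manipulation by $D$ alone can force $\sum_t\Delta_{S_t}\ge(1-\epsilon)|D|B_{max}$ with probability tending to one.*

**Theorem 9.** *Assume (2) and linear rewards. Let $\mathcal M$ be the family of inclusion-maximal feasible sets.*

*(a) Suppose $\mathcal M$ is the family of bases of a matroid. Then $V=\sum_{i\notin S^*}B_i$ for every tie-free $\mu$, and regret $V+o(B_{max})$ is attainable against arbitrary strategies.*

*(b) Otherwise, there is a regular instance with $V=B_{max}$ on which colluding arms force regret at least $(2-o(1))B_{max}$ on every algorithm as in Proposition 8.*

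The proofs are in Appendix B.

## 6 Applications

### 6.1 Online Worker Selection

Take two disjoint teams of $k$ workers, with means $p_1$ and $p_2$, where $0<p_2<p_1<1$. Rewards are linear, and the feasible sets are the nonempty subsets of either team. Give each worker of the second team the budget $B_{max}$, and put $\Delta=k(p_1-p_2)$. Formula (1) and Proposition 8 give the following first-order regrets.

| | Selfish workers, dominant strategies | Colluding workers |
|---|---|---|
| $p_2+\Delta<1$ | $B_{max}$ | at least $kB_{max}$ |
| $p_2+\Delta>1$ | $o(B_{max})$ | at least $kB_{max}$ |

This example also shows that separation cannot be dropped from the dominance claim. Allow only the two whole teams, and give the first team zero budgets. All members of the second team now have the same payoff. Start from the strategies of Proposition 8 and switch the members to dominant strategies one at a time. Their common payoff never falls, and the regret is $\Delta$ times that payoff. So under (D) the regret is at least $(k-o(1))B_{max}$.

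### 6.2 Online Recommendation

A platform shows $k$ of $m$ items and is rewarded if any of them is clicked, so $r_\mu(S)=1-\prod_{i\in S}(1-\mu_i)$. Let $1>\mu_1>\dots>\mu_m$ and $c=\prod_{j<k}(1-\mu_j)$.

For $i>k$ we have $\delta_i=\mu_k-\mu_i$, and replacing item $k$ by item $i$ has gap $c\delta_i$. Every feasible $S$ satisfies

$$\prod_{j\in S}(1-\mu_j)\ge c(1-\mu_k)\prod_{i\in S,\,i>k}\Big(1+\frac{\delta_i}{1-\mu_k}\Big),$$

so $\Delta_S\ge c\sum_{i\in S,\,i>k}\delta_i$. Single replacements therefore solve (1). The optimal regret in dominant strategies is $c\sum_{i>k}B_i\pm o(B_{max})$.

## 7 Conclusion

The first-order cost of selfish manipulation in combinatorial bandits is the value of the covering program (1). A rare audit attains it, and on separating families a leniency reward makes the equilibrium strictly dominant.

The result has limits. The constants in (3) are large polynomials in $m/\eta$, and dominance is proved only when (3) holds. The algorithm relies on risk-neutral arms and on signals large enough to carry a lump sum, as in [9]. We do not determine the value with approximation oracles, with bounded signals, or in dominant strategies for general non-separating families.

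## Appendix A. Incentive and regret analysis of ACB

### Proof of Lemma 3

Each arm has at most $T$ blocks, and $L\ge n$. By the sub-Gaussian tail bound, each of the at most $m(T+2)$ requirements of $E$ fails with probability at most $2e^{-n\sigma^2/2}\le2T^{-6}$. Hence $\mathbb P(\neg E)\le T^{-4}$. Assume $E$ from now on.

(a) Manipulation raises an audit mean by at most $B_{max}/L\le\sigma$, and rounding lowers it by less than $\sigma$. So $\|\hat\mu-\mu\|_\infty\le2\sigma$. Since $2f(2\sigma)<\Delta_{min}$, we get $\hat S=S^*$.

(b) Every rounded block mean of arm $i$, including its bid, is at least $\mu_i-\sigma-\eta$. The latest one is at most $\mu_i+\sigma+a_{i,t}$. This gives both bounds. The second term in the definition of $u_{i,t}$ is at least $\mu_i-\sigma+\eta\ge\mu_i+\sigma$, which gives the last claim.

(c) We use two facts. First, each block is the latest completed one for at most $n$ pulls of its arm. Summing over the main branch,

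$$\sum_{t:\,i\in S_t}a_{i,t}\ \le\ \text{the amount arm $i$ spends after its first pull}. \tag{4}$$

Second,

$$u_{j,t}\le\mu_j+4\eta\ \text{ for all }j\in S_t\quad\Longrightarrow\quad S_t=S^*. \tag{5}$$

Indeed, under this hypothesis, (b) and the three properties of $r$ give

$$r_\mu(S^*)-f(4\eta)\le r_{u_t}(S^*)\le r_{u_t}(S_t)\le r_\mu(S_t)+f(4\eta),$$

so $\Delta_{S_t}<\Delta_{min}$.

By (b) and (5), every round with $S_t\neq S^*$ has some $j\in S_t$ with $a_{j,t}\ge\eta$. By (4) there are at most $mB_{max}/\eta\le G$ such rounds, and none under LSI.

(d) Suppose $i\in S_t$. Every $j\ne i$ has $u_{j,t}\le\mu_j+\sigma$, so (b) and (5) force $a_{i,t}\ge\eta$. By (a), (b) and $3\sigma\le\eta$,

$$\hat\mu-3\eta\mathbf 1\le u_t\le\hat\mu+3\eta\mathbf 1+a_{i,t}e_i.$$

Since $r_{u_t}(S_t)\ge r_{u_t}(\hat S)$, monotonicity gives $a_{i,t}\ge\hat\delta_i$. Now apply (4). ∎

### The weights

The last $T'$ rounds of the audit branch contribute $\mathbb E\,Y_i$ to the expected pulls of arm $i$, where

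$$Y_i=qT'\,\mathbb I\{i\in\hat S\}+\sum_Sw_S\big(\mathbb I\{i\in S\}-\mathbb I\{i\in\hat S\}\big). \tag{6}$$

This is a function of $(b,\nu,\hat\mu)$.

**Lemma 10.** *For all values of $(b,\nu,\hat\mu)$, the rent has total weight at most $2G$, and $\sum_Sw_S\le W$. In particular $0\le Y_i\le qT$. With the other arguments fixed, $Y_i-\gamma b_i$ is non-decreasing in $b_i$.*

*Proof.* Every $S$ with $\hat\lambda_S>0$ contains an arm whose constraint is tight. Otherwise, lowering $\hat\lambda_S$ would keep feasibility and reduce the norm without raising the cost. So the total rent is at most the sum of the demands, which is at most $2mH/\eta=2G$.

The bonus totals $\eta H\le G$. Each flagged arm causes fine and leniency weight at most $4mG$, and rent is paid only if no arm is flagged. Thus $\sum_Sw_S\le5m^2G=W$.

The bonus contributes $\gamma b_i$ to (6), plus terms that do not depend on $b_i$. The only other dependence on $b_i$ is through the rent, when $i\notin\hat S$. The rent then contributes $\sum_{S\ni i}\hat\lambda_S$.

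Raise $b_i$. If the old solution meets the new demand of arm $i$, it is still the optimal solution of least norm. If it does not, the new solution gives arm $i$ more than the old one did. ∎

### Proof of Theorem 4(i)

Fix an arm $i$, a strategy for it, and the strategies of the other arms. Condition on the private randomness of all arms. Before its first pull, arm $i$ has seen only a fixed schedule, so the amount $h$ that it holds back is now a constant. It suffices to show that it loses at least $\gamma h/4$.

Compare two runs with the same true rewards and offsets. In the first, arm $i$ plays LSI. In the second, marked by primes, it plays the given strategy.

The schedules of the opening and the audit are fixed. Therefore:

- the signals in those phases do not depend on the offsets; and
- for $j\ne i$, the values $b_j,\nu_j,\hat\mu_j$ are the same in both runs.

Let $X$ be the number of pulls of $i$ in the main branch, and put

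$$Y=Y_i(b,\nu,\hat\mu),\qquad Y'=Y_i(b',\nu',\hat\mu'),\qquad Y''=Y_i(b',\nu',\hat\mu).$$

The gain from deviating is

$$\mathbb E[Y'-Y'']+\mathbb E Z,\qquad\text{where } Z=(1-q)(X'-X)+Y''-Y\le T.$$

**Step 1: manipulating the audit.** Given the true rewards, $\hat\mu_i'\ne\hat\mu_i$ requires a fine grid point in a fixed interval of length $h/L$. Hence

$$\mathbb E[Y'-Y'']\le \frac{2Wh}{L\sigma}\le\frac{\gamma h}4.$$

**Step 2: true rewards outside $E$.** Fix such rewards. The deviation raises each of at most $T$ block means by at most $h/n$. Except with probability $Th/(n\eta)\le Th$ over $U_i$, no such increase can change a rounded block mean.

In that case $\nu'=\nu$, and by induction on rounds the two main branches play the same sets. Since $b_i'\le b_i$, Lemma 10 gives $Z\le0$. Therefore

$$\mathbb E[Z\,\mathbb I\{\neg E\}]\le T^{-4}\cdot Th\cdot T\le\frac{\gamma h}4.$$

**Step 3: true rewards in $E$.** Fix such rewards and the fine offsets. This fixes $\hat\mu$, $\hat\delta$ and $\hat S=S^*$. Clipping does not affect the deposits, so $b_i\ge B_i\ge h$ and $b_i'=b_i-h$.

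Let $\Lambda=Y_i(b,\nu,\hat\mu)-Y_i(b,\nu',\hat\mu)$ be the loss caused by the change of bid. By Lemma 10,

$$Z\le-\gamma h+Z_0,\qquad\text{where } Z_0=(1-q)(X'-X)-\Lambda.$$

We show that $Z_0$ has non-positive mean over the coarse offsets.

Let $\bar x$ be the average true reward in block $0$ of arm $i$, and let $a$ be its average manipulation in that block in the second run. Then $\theta=\bar x-\nu_i$ is uniform on $[0,\eta)$. Define

$$J=\{\nu_i'>\nu_i\}=\{\theta\ge\eta-a\},$$

$$K=\{i\text{ is flagged under LSI}\}=\{\theta<\bar x-\hat\mu_i+3\sigma\}.$$

Since $\bar x-\hat\mu_i\le3\sigma$,

$$\mathbb P(K)\le\kappa:=\frac{6\sigma}\eta=\frac{\eta^2}{4m^3}. \tag{7}$$

The event $K$ is a lower interval for $\theta$ and $J$ is an upper interval. So $\mathbb P(J\cap K)\le\mathbb P(J)\mathbb P(K)$, and

$$\mathbb P(J\setminus K)\ge(1-\kappa)\mathbb P(J).$$

Outside $J$, both bids of arm $i$ equal $\nu_i\le\mu_i+\sigma$. By Lemma 3(b), its index equals $\nu_i$ throughout both runs. The main branches coincide, and $Z_0=0$.

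On $J$ we have $\nu_i'>\bar x\ge\hat\mu_i-3\sigma$, so the bid $\nu'_i$ is flagged against $\hat\mu$. Bids enter the weights only through the flags. Thus $\Lambda=0$ on $J\cap K$, and on $J\setminus K$ the quantity $\Lambda$ is the loss from becoming flagged.

*Separating families.* Condition on $(U_j)_{j\ne i}$, which fixes the flags of the other arms. We exhibit $g\ge0$, not depending on $U_i$, such that $X'-X\le g$ always and $\Lambda\ge(1+\eta)g$ on $J\setminus K$.

1. *Suppose $i\in S^*$.* Take $g=G$. By Lemma 3(c), arm $i$ misses at most $G$ rounds of the main branch in the first run, so $X'-X\le g$. Here $Y_i=qT'-\sum_{S\not\ni i}w_S$. Flagging $i$ adds $4G$ on $A_i^-$. It removes only leniency weights on sets containing $i$, and rent of total weight at most $2G$. So $\Lambda\ge2G$.

2. *Suppose $i\notin S^*$ and some $j\ne i$ is flagged.* Take $g=G$, which bounds $X'$ by Lemma 3(c). Here $Y_i=\sum_{S\ni i}w_S$. Flagging $i$ adds weight only on sets that omit $i$, and it removes the weight $4G$ on $A_{ij}$. So $\Lambda\ge4G$.

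3. *Suppose $i\notin S^*$ and no other arm is flagged.* Then $\nu_j\le\hat\mu_j-3\sigma\le\mu_j+\sigma$ for all $j\neq i$. Take $g=h/\hat\delta_i$. The proof of Lemma 3(d) applies to any estimate within $2\sigma$ of $\mu$, so it gives $X'\le g$. Flagging $i$ cancels the rent and adds no weight on sets containing $i$. So $\Lambda\ge(1+\eta)b_i/\hat\delta_i\ge(1+\eta)g$.

In each case, averaging over $U_i$ gives

$$\mathbb E Z_0\le g\,\mathbb P(J)\big(1-(1+\eta)(1-\kappa)\big)\le0.$$

*General families, with the other arms playing LSI.* Case 1 did not use separation, so let $i\notin S^*$. Every $j\ne i$ has $\nu_j\le\mu_j+\sigma$ for all offsets. So $X'\le g=h/\hat\delta_i$ always. Also $\Lambda\ge0$ always, since flagging $i$ adds no weight on sets containing $i$.

By (7) applied to the other arms, none of them is flagged with probability at least $(1-\kappa)^{m-1}$, independently of $U_i$. When this happens together with $J\setminus K$, case 3 gives $\Lambda\ge(1+\eta)g$. Since $m\kappa\le\eta/4$,

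$$\mathbb E Z_0\le g\,\mathbb P(J)\big(1-(1+\eta)(1-\kappa)^m\big)\le0.$$

**Step 4: total.** The gain from deviating is at most

$$\frac{\gamma h}4+\frac{\gamma h}4-(1-T^{-4})\gamma h\le-\frac{\gamma h}4.\qquad∎$$

### Proof of Theorem 4(ii) and (iii)

Let all arms play LSI. On $E$ the main branch plays only $S^*$, which proves the probability claim.

Apart from the rent, the expected number of rounds with $S_t\ne S^*$ is bounded by the sum of the following terms.

- The event $\neg E$ contributes at most $1$.
- The opening contributes at most $m(n+1)$.
- The audit cycles contribute at most $qmL\le\eta H$, by (3).
- The bonus contributes at most $m\gamma H=\eta H$.
- Fines and leniency contribute at most $m\kappa\cdot4mG=\eta H$, by (7).

It remains to bound $\sum_S\hat\lambda_S\Delta_S$ on $E$. For $i\notin S^*$ put

$$\delta_i(\eta)=\inf\{d\ge0:\ \max_{S\ni i}r_{\mu+4\eta\mathbf 1+de_i}(S)\ge r_{\mu-4\eta\mathbf 1}(S^*)\}.$$

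This is positive by (3), and $\hat\delta_i\ge\delta_i(\eta)$ by Lemma 3(a).

As $\eta\downarrow0$, the value $\delta_i(\eta)$ increases to a limit $d^*\le\delta_i$. If $d^*$ is finite, the defining inequality holds at $d^*$ for every $\eta>0$. By continuity it holds at $\eta=0$, so $d^*\ge\delta_i$. Thus $d^*=\delta_i$ in all cases, and

$$\varepsilon_i(\eta):=\frac{1+\eta}{\delta_i(\eta)}-\frac1{\delta_i}\longrightarrow0.$$

Since $b_i\le B_i+2n\le H$, the demand of arm $i$ in the rent program is at most

$$\frac{B_i}{\delta_i}+\frac{2n}{\delta_i}+\varepsilon_i(\eta)H.$$

Take the optimal solution of (1) of least norm, and add $2n/\delta_i+\varepsilon_i(\eta)H$ on $A_i^+$ for each $i\notin S^*$. The result is feasible for the rent program. By the argument of Lemma 10, both this vector and $\hat\lambda$ have total weight at most $M=2H\sum_{i\notin S^*}1/\delta_i(\eta)$.

Estimated and true gaps differ by at most $2f(2\sigma)$. The optimality of $\hat\lambda$ therefore gives

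$$\sum_S\hat\lambda_S\Delta_S\le V+\Delta_{max}\sum_{i\notin S^*}\Big(\frac{2n}{\delta_i}+\varepsilon_i(\eta)H\Big)+4f(2\sigma)M.$$

Adding the five terms above, each multiplied by $\Delta_{max}$, proves (ii).

For (iii), the event $\neg E$ and the opening contribute as before. On $E$ the main branch has at most $G$ suboptimal rounds. The audit branch lasts at most $qT=2W$ rounds in expectation. ∎

## Appendix B. Lower bounds and the matroid dichotomy

### Proof of Theorem 7

Let $\pi$ be the profile prescribed for $(P,B)$. Fix a pivotal arm $i$ and a number $d$ as in Definition 2. Form $P'$ by shifting $P_i$ up by $d$, and form $B'$ by setting the budget of arm $i$ to zero.

Under $P'$, sets without $i$ have reward at most $r_\mu(S^*)$, and some set containing $i$ has at least that reward. The unique optimal set under $P'$ therefore contains $i$.

In the game $(P',B')$, arm $i$ cannot manipulate. We claim that the regret there is $o(T)$ when the other arms use $\pi_{-i}$.

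- Under (N), these are exactly their prescribed strategies for $(P',B')$.
- Under (D), they are their prescribed strategies for $(P',B)$, so they are dominant in that game for large $T$. They remain dominant when the budget of arm $i$ is removed, since this only shrinks its strategy set.

In both cases consistency gives the claim. Hence, in that game, arm $i$ is pulled at least $T/2$ times with probability $1-o(1)$.

Return to $(P,B)$, and let arm $i$ deviate by adding $d$ to each of its first $k=\lfloor B_i/d\rfloor$ rewards. Up to its $k$-th pull, everything seen by the learner and by the other arms has the same law as in the game just considered. Since $k=o(T)$, the deviation earns at least $(1-o(1))k$ expected pulls. As $\pi$ is an equilibrium, arm $i$ earns at least as much under $\pi$.

Let $\lambda_S$ be the expected number of plays of $S$ under $\pi$. Since $d$ can be taken arbitrarily close to $\delta_i$,

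$$\sum_{S\ni i}\lambda_S\ge B_i/\delta_i-o(B_{max}).$$

For non-pivotal arms this inequality is trivial. Adding $o(B_{max})$ weight on each $A_i^+$ makes $\lambda$ feasible for (1). Therefore $\mathrm{Reg}=\sum_S\lambda_S\Delta_S\ge V-o(B_{max})$. ∎

### Proof of Proposition 8

Take $d$ slightly above $\Delta_{S'}/|D|$, and shift the laws of all arms in $D$ up by $d$. The set $S'$ gains $|D|d>\Delta_{S'}$. Other sets meeting $D$ start lower and gain no more, and the remaining sets gain nothing. So $S'$ is the unique optimum of the shifted instance. Without manipulation, it is played there at least $T/2$ times with probability $1-o(1)$.

In the original instance, let each arm of $D$ add $d$ to its first $k=\lfloor B_{max}/d\rfloor$ rewards. The two processes agree through the $k$-th round in which the played set meets $D$. That round is therefore reached with probability $1-o(1)$. Each of these $k$ rounds costs at least $\Delta_{S'}$. For $d$ close enough to $\Delta_{S'}/|D|$ and large $T$, we have $k\Delta_{S'}\ge(1-\epsilon)|D|B_{max}$. ∎

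### Proof of Theorem 9

We use two classical facts.

- For bases $S,S^*$ of a matroid, there is a bijection $\phi:S\setminus S^*\to S^*\setminus S$ such that $S^*-\phi(i)+i$ is a basis for every $i$ [5].
- A nonempty family of sets of equal size is the family of bases of a matroid if and only if every edge of the convex hull of its indicator vectors is parallel to some $e_i-e_j$ [12].

**(a)** The unique optimum $S^*$ is maximal, hence a basis. For any basis $S$,

$$\Delta_S=\sum_{i\in S\setminus S^*}(\mu_{\phi(i)}-\mu_i),$$

and the term for $i$ is the gap of a single swap that brings in $i$. So $\min_{S\ni i}\Delta_S$ is attained by a single swap. It is then at most $1-\mu_i$, and so equals $\delta_i$.

It follows that $\Delta_S\ge\sum_{i\in S\setminus S^*}\delta_i$ for every basis. The same holds for every feasible set, by extending it to a basis. Any feasible point of (1) therefore costs at least $\sum_{i\notin S^*}B_i$. Covering each arm by its best swap attains this value.

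For arbitrary strategies, run ACB with $\eta$ as in Corollary 5, but always take the main branch. On $E$, Lemma 3(b) and the choice of $S_t$ give

$$\Delta_{S_t}\le3m\eta+\sum_{i\in S_t\setminus S^*}a_{i,t}.$$

Sum over the rounds with $S_t\ne S^*$, using $\Delta_{S_t}\ge\Delta_{min}$ and (4). The main branch has regret at most

$$\Big(1-\frac{3m\eta}{\Delta_{min}}\Big)^{-1}\sum_{i\notin S^*}B_i.$$

The opening and the event $\neg E$ add $o(B_{max})$.

**(b)** We claim that some positive weight vector has exactly two maximizers $S^*,S'$ in $\mathcal S$, with $|S'\setminus S^*|\ge2$.

Suppose not. Maximizers of positive weights are maximal sets, so whenever there are exactly two, they differ by a single swap.

Each maximal set is the unique maximizer on an open set of positive weights. Three distinct $0/1$ vectors are never collinear, so three-way ties lie in finitely many subspaces of codimension two. A generic segment between two of these open sets avoids those subspaces, and along it the maximizer changes by single swaps. Hence all members of $\mathcal M$ have the same size.

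Adding a multiple of $\mathbf 1$ to a weight vector then leaves its maximizers in $\mathcal M$ unchanged. So every edge of the convex hull of $\mathcal M$ is exposed by a positive weight vector, and is therefore a single swap. By [12], $\mathcal M$ is the family of bases of a matroid. This contradiction proves the claim.

Scale and perturb the weight vector of the claim to obtain a regular $\mu$ for which $S^*$ is uniquely best, $S'$ is uniquely second best, and $r_\mu(S^*)<1$. Give budget $B_{max}$ to each arm of $D=S'\setminus S^*$, and zero to the others.

For $i\in D$ we have $\mu_i+\Delta_{S'}\le r_\mu(S^*)<1$, so $\delta_i=\Delta_{S'}$. Weight $B_{max}/\Delta_{S'}$ on $S'$ solves (1), and $V=B_{max}$. Proposition 8 applies with $|D|\ge2$. ∎
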